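\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\FF}{\mathcal F}
\newcommand{\Ca}{\mathcal C}
\newcommand{\KK}{\mathcal K}
\newcommand{\NN}{\mathcal N}
\newcommand{\GG}{\mathcal G}
\newcommand{\A}{\mathscr A}
\newcommand{\1}{\mathbf 1}
\newcommand{\n}{\mathbf n}
\newcommand{\e}{\varepsilon}
\newcommand{\db}{\bar\partial}
\newcommand{\dd}{\,\mathrm d}
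\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On Ergodic Two-Sided Singular Control in the Plane:\\ Reflection Policies and Menger Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the long-term average control of two stocks that can be harvested at one price and renewed at a higher one. The state is a controlled standard Brownian motion in the quadrant, both stocks have the same price spread, and the running reward is any nonnegative continuous function. The optimal value is shown to be the supremum of an explicit functional over smooth oblique reflection policies, and to equal the Abelian and Ces\`aro limits. We then determine it, up to absolute constants in the value and in the spread, from the mass and the Menger curvature of the reward on rectangles. Reflection in domains with at most $N$ holes can break even at a spread at most $C\sqrt{\log(N+2)}$ times that allowed by mass alone, and this order is sharp. Hence a problem may have a large value while every reflection policy with at most $N$ holes loses money. For compactly supported rewards, the curvature estimate extends to smooth planar diffusions that are nondegenerate in the interior and whose price-weighted drift is bounded above, with multiplicative and additive constants depending on the model and the support.

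\medskip\noindent{\bf Key Words.} Ergodic singular control, oblique reflection, Abelian limit, Ces\`aro limit, Menger curvature, Cauchy transform.

\medskip\noindent{\bf MR Subject Classification.} 93E20, 60J65, 42B20, 30C85.
\end{abstract}

\section{Introduction}\label{sect:intro}

A manager of a renewable resource earns money by harvesting and spends it on restocking. In most ecosystems several populations have to be managed together \citep{HTPY}, and the same is true of a firm that pays dividends from, and injects capital into, several lines of business. Two questions come first in such problems. How much can be earned per unit time in the long run? And can this amount be earned by keeping the state in a fixed region and acting only on its boundary?

For one stock the answers are known. Under structural conditions on the data, \citet{KXYZ} proved that reflection in an interval is optimal, and that its reward is the Abelian limit of the discounted values and the Ces\`aro limit of the finite horizon values. Related results are in \citet{Kar}, \citet{Wee}, \citet{Alv} and \citet{CMO}; the preprint \citet{Barrier} treats one-sided harvesting without a unimodality condition. For Brownian motion with running reward $h$, and with buying and selling prices that differ by $2\kappa$, the reward formula of \citet{KXYZ} shows that the best interval earns
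\begin{equation}\label{e:1d}
\sup_{a<b}\frac{\int_a^b h(x)\dd x-\kappa}{b-a}.
\end{equation}
Thus reflection is profitable precisely when some interval carries enough mass of $h$ to pay for its boundary.

Much less is known for two stocks. The results of \citet{SS}, \citet{MRT}, \citet{Kruk} and \citet{Hynd} assume convex costs and describe the value through an equation with a gradient constraint. \citet{CCF} characterize optimal policies for a class of multidimensional ergodic problems with a one-dimensional control. The work closest to \eqref{e:1d} is \citet{CHT}. It computes the average cost of \emph{normal} reflection in a domain, and so reduces optimization within that class of policies to a shape optimization problem. We know of no counterpart of \eqref{e:1d} for the optimum over all controls with a general reward.

This paper provides one for Brownian motion in the quadrant, with a common spread and an arbitrary nonnegative continuous reward. First, we show that smooth oblique reflection policies come arbitrarily close to the optimal value, and that the Abelian and Ces\`aro limits hold (Theorem \ref{thm:limits}). Our main result, Theorem \ref{thm:main}, says that a formula of the form \eqref{e:1d} gives the value up to absolute constants, provided that a second term is added to the mass. This term is the Menger curvature of the measure $h\dd x$, the quantity that \citet{Mel} introduced in the theory of analytic capacity. It has no one-dimensional analogue and it cannot be omitted. Theorem \ref{thm:holes} shows how a controller collects it: the domain must have holes, and $N$ holes can raise the break-even spread by a factor of order $\sqrt{\log N}$ and no more. In particular, the planar version of ``reflect in an interval'', namely reflection in a smooth Jordan domain, can lose money in a problem whose value is arbitrarily large. The form of Theorem \ref{thm:main} is modeled on the Fefferman--Phong bounds for the lowest eigenvalue of a Schr\"odinger operator \citep{Fef}.

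Our approach is to encode a stationary policy by a function $F$ with values in the right half-plane. The real part of $F$ is the occupation density and $\db F$ is the mean control. This is a complex form of the linear programming approach to singular control \citep{Tak,KS}. For reflection in simply connected domains, the link with holomorphic functions goes back to \citet{HLS} and was developed by \citet{BCMR}. We then have to bound $\int h\re F$ by $\int|\db F|$. The coarea formula is of no use here, because the gradient of a stationary density is not controlled in $L^1$ by the drift \citep{BPS}, and the theory of the Cauchy transform gives only a weak type bound. The key observation is that the positivity of $\re F$ allows $F$ to be truncated by \emph{holomorphic} functions, which turns the weak bound into a strong one. This combines Maz'ya's truncation method \citep{Maz} with analytic cut-off functions of the kind used by \citet{Bou}.

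The argument also gives a result in harmonic analysis (Theorem \ref{thm:domination}). A compactly supported measure has linear growth and an $L^2$ bounded Cauchy transform if and only if it is dominated by the Laplacian of a Lipschitz subharmonic function. The classical dualization of the weak type bound \citep{DO} obtains a bounded Cauchy transform by discarding part of the measure, whereas a verification theorem needs all of it to be kept. The rate $\sqrt{\log N}$ and its extremal example parallel the theorem of \citet{AE} on Cauchy transforms of $N$ point masses. Our holes may have any size and shape.

Section \ref{sect:formulation} formulates the problem and states the main results. Section \ref{sect:prelim} contains verification, duality and the reward of a reflection policy. The Abelian and Ces\`aro limits are proved in Section \ref{sect:limits} and the curvature estimate in Section \ref{sect:curvature}. Section \ref{sect:holes} treats domains with a bounded number of holes and ends with a case study. Section \ref{sect:general} extends the curvature estimate, for compactly supported rewards and with model-dependent constants, to a class of diffusions that includes two competing species.

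\section{Formulation and Main Results}\label{sect:formulation}

We identify $\R^2$ with $\CC$ and write $x\cdot y$ for the real inner product. We put $|v|_1=|\re v|+|\im v|$ and $\db=\frac12(\partial_1+i\partial_2)$, and $B(z,r)$ is an open disc. Integrals without an indicated measure are with respect to area, and a function $f$ is identified with the measure $f\dd x$. The total variation of a complex measure $v$ is $\|v\|$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

Let $\OO=(0,\infty)^2$. The controlled process is
\begin{equation}\label{e:state}
X(t)=x+W(t)+\xi(t)-\eta(t),\qquad X(0-)=x\in\overline\OO,
\end{equation}
where $W$ is a standard planar Brownian motion on some filtered probability space. The renewing process $\xi$ and the harvesting process $\eta$ are adapted and c\`adl\`ag, have nondecreasing components, and vanish at $0-$. The control is \emph{admissible} if $X$ stays in $\overline\OO$ and $\E|\xi(T)|$ is bounded by a polynomial in $T$. We denote the set of admissible controls by $\A_x$. The following assumption is in force throughout.

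\begin{assumption}\label{ass:main}
The function $h:\overline\OO\to[0,\infty)$ is continuous. The price vectors satisfy $c_1\in[0,\infty)^2$ and $c_2=c_1+(2\kappa,2\kappa)$ with $\kappa>0$.
\end{assumption}

We write $p=(c_1+c_2)/2$ and extend $h$ by zero outside $\overline\OO$. The ergodic, discounted and finite horizon values are
\begin{align}
\lambda_0&=\sup_{\A_x}\liminf_{T\to\infty}\frac1T\E\bigg[\int_0^Th(X(t))\dd t+c_1\cdot\eta(T)-c_2\cdot\xi(T)\bigg],\label{e:lambda0}\\
V_r(x)&=\sup_{\A_x}\E\int_{[0,\infty)}e^{-rt}\big[h(X(t))\dd t+c_1\cdot\mathrm d\eta(t)-c_2\cdot\mathrm d\xi(t)\big],\nonumber\\
V_T(x)&=\sup_{\A_x}\E\bigg[\int_0^Th(X(t))\dd t+c_1\cdot\eta(T)-c_2\cdot\xi(T)\bigg].\nonumber
\end{align}

A \emph{smooth domain} is a bounded connected open set $D$ with $C^\infty$ boundary. Its \emph{holes} are the bounded components of $\CC\setminus\overline D$, and $\n$ is its inward unit normal. A \emph{reflection field} is a smooth vector field $\gamma$ on $\partial D$ with $\gamma\cdot\n=1$. If $\overline D\subset\OO$, the \emph{$(D,\gamma)$-reflection policy} makes an initial jump into $\overline D$ and then follows
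\[
\mathrm dX=\mathrm dW+\gamma(X)\dd L,\qquad X\in\overline D,
\]
where $L$ is continuous, nondecreasing, and increases only when $X\in\partial D$. Such a process exists by \citet{LS}. After the initial jump, $\mathrm d\xi=\gamma^+\mathrm dL$ and $\mathrm d\eta=\gamma^-\mathrm dL$ componentwise. We denote the long-term average reward of this policy by $\lambda(D,\gamma)$. The reflection is \emph{normal} if $\gamma=\n$.

A function $G$ on $\CC$ is \emph{piecewise holomorphic with domain $D$} if it is holomorphic in $D$, smooth on $\overline D$, constant on each hole, and zero on the unbounded component of $\CC\setminus\overline D$. If $[G]$ denotes its value on $\partial D$ minus the adjacent constant, then
\begin{equation}\label{e:jump}
\db G=\tfrac12[G]\,\n\dd s
\end{equation}
in the sense of distributions, where $\mathrm ds$ is arc length on $\partial D$. We call $G$ a \emph{reflection function} if, in addition, $\re G>0$ on $\overline D$ and $\re G=0$ on the holes. For an open set $\Omega$, let
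\[
\FF(\Omega)=\{F\in C_c^\infty(\Omega;\CC):\re F\ge0\}.
\]
For $F$ in either class we set
\[
S(F)=\|\re\db F\|+\|\im\db F\|,\qquad J(F)=\frac{\int h\re F-\kappa S(F)}{\int\re F},
\]
the latter when $\re F\not\equiv0$. Note that $S(F)\asymp\|\db F\|$.

\begin{theorem}\label{thm:limits}
Under Assumption \ref{ass:main}, for every $x\in\overline\OO$,
\[
\lambda_0=\sup_{(D,\gamma)}\lambda(D,\gamma)=\sup_FJ(F)=\lim_{r\downarrow0}rV_r(x)=\lim_{T\to\infty}\frac{V_T(x)}T\in[0,\infty].
\]
Here $F$ may range either over $\FF(\OO)$ or over the reflection functions with $\overline D\subset\OO$.
\end{theorem}

The \emph{Menger curvature} of a positive measure $\nu$ is
\[
\KK(\nu)=\iiint\frac{\nu(\mathrm dx)\,\nu(\mathrm dy)\,\nu(\mathrm dz)}{\operatorname{rad}(x,y,z)^2},
\]
where $\operatorname{rad}(x,y,z)$ is the radius of the circle through the three points, taken to be infinite if they are collinear. Rectangles and squares always have sides parallel to the axes. For a rectangle $R\subset\overline\OO$ whose longer side has length $\ell(R)$, let
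\[
\theta(R)=\frac1{\ell(R)}\int_Rh,\qquad \Theta(R)=\theta(R)+\bigg(\frac{\KK(h\1_R)}{\int_Rh}\bigg)^{1/2},
\]
with $0/0=0$. The planar counterpart of \eqref{e:1d} is the nonincreasing function
\[
\Lambda(\kappa)=\sup_{R\subset\overline\OO}\frac{\Theta(R)-\kappa}{\ell(R)}\in[0,\infty].
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under Assumption \ref{ass:main},
\begin{equation}\label{e:main}
C^{-1}\Lambda(C\kappa)\le\lambda_0\le C\Lambda(\kappa/C).
\end{equation}
In particular, $\lambda_0=0$ if $\sup_R\Theta(R)\le\kappa/C$, and $\lambda_0>0$ if $\sup_R\Theta(R)>C\kappa$.
\end{theorem}

Put $\theta_*(h)=\sup_R\theta(R)$. For $N\ge0$, let $\kappa_N(h)$ be the supremum of those $\kappa$ for which some reflection policy with at most $N$ holes has positive long-term average reward, with $\sup\emptyset=0$.

\begin{theorem}\label{thm:holes}
There are absolute constants $c$ and $C$ such that the following hold for all $N\ge0$.
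\begin{itemize}
\item[(i)] For every continuous $h\ge0$,
\[
\tfrac12\theta_*(h)\le\kappa_N(h)\le C\sqrt{\log(N+2)}\;\theta_*(h).
\]
\item[(ii)] Some nonzero, nonnegative $h\in C_c^\infty(\OO)$ satisfies $\kappa_N(h)\ge c\sqrt{\log(N+2)}\;\theta_*(h)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:failure}
Given $\kappa>0$, $N\ge0$ and $A>0$, there is a nonnegative $h\in C_c^\infty(\OO)$ with $\lambda_0\ge A$ for which all reflection policies with at most $N$ holes, and all normal reflection policies, have negative long-term average reward.
\end{corollary}

\begin{rem}
We do not assert that the suprema in Theorem \ref{thm:limits} are attained. If the two stocks have different spreads, monotonicity in $c_2$ gives \eqref{e:main} with the larger half-spread on the left and the smaller one on the right. The proofs use complex analysis and do not cover three or more stocks.
\end{rem}

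\section{Preliminary Results}\label{sect:prelim}

Differential inequalities are understood in the sense of distributions. We begin with a verification lemma.

\begin{lemma}\label{lem:verification}
Let $u$ be Lipschitz on $\OO$, with $|\partial_1u|,|\partial_2u|\le\kappa$ and $\frac12\Delta u+h\le\lambda$. Then
\[
V_T(x)\le\lambda T+c_2\cdot x,\qquad rV_r(x)\le\lambda+r\,c_2\cdot x,\qquad\lambda_0\le\lambda.
\]
\end{lemma}

\begin{proof}
Let $\psi\in C_c^\infty(\OO)$ be a probability density. Put $u_\e(x)=\int u(x+\e y)\psi(y)\dd y$, and define $h_\e$ in the same way. Then $u_\e$ is smooth near $\overline\OO$, we have $\frac12\Delta u_\e+h_\e\le\lambda$, and $h_\e\to h$ locally uniformly on $\overline\OO$. The function $U(x)=u_\e(x)-u_\e(0)+p\cdot x$ satisfies $c_1\le\nabla U\le c_2$ componentwise. Hence $0\le U(x)\le c_2\cdot x$. For an admissible control and $r\ge0$, It\^o's formula, with the mean value theorem applied at the jumps, gives
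\begin{align*}
0\le e^{-rT}U(X(T))\le U(x)&+\int_0^Te^{-rt}\big(\lambda-h_\e(X)\big)\dd t+\int_0^Te^{-rt}\nabla U(X)\cdot\mathrm dW\\
&+\int_{[0,T]}e^{-rt}(c_2\cdot\mathrm d\xi-c_1\cdot\mathrm d\eta).
\end{align*}
The stochastic integral has mean zero. Take expectations and let $\e\downarrow0$, using Fatou's lemma. The case $r=0$ gives the first and third assertions. For $r>0$, letting $T\to\infty$ gives the second.
\end{proof}

\begin{lemma}\label{lem:duality}
Let $\Omega$ be open and convex, let $\alpha$ be a difference of two positive Radon measures on $\Omega$, and let $K\ge0$. Suppose that $\int\re F\dd\alpha\le KS(F)$ for all $F\in\FF(\Omega)$. Then there is a Lipschitz function $u$ on $\Omega$ with $|\partial_1u|,|\partial_2u|\le K$ and $\frac12\Delta u+\alpha\le0$.
\end{lemma}

\begin{proof}
On the real vector space $L^1(\Omega;\CC)$ define
\[
P(v)=\inf_{F\in\FF(\Omega)}\bigg\{K\int|v+\db F|_1-\int\re F\dd\alpha\bigg\}.
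\]
The hypothesis gives $|P(v)|\le K\int|v|_1$, and $P$ is sublinear because $\FF(\Omega)$ is a convex cone. By the Hahn--Banach theorem there is a vector field $q$, with components bounded by $K$, such that $\int q\cdot v\le P(v)$ for all $v$. The choice $v=-\db F$ yields
\[
\int\re F\dd\alpha\le\int q\cdot\db F,\qquad F\in\FF(\Omega).
\]
Taking $F=\pm i\psi$ with $\psi$ real shows that $\operatorname{curl}q=0$, so $q=\nabla u$. Taking $F=\psi\ge0$ gives $\int\psi\dd\alpha\le\frac12\int\nabla u\cdot\nabla\psi$, as required.
\end{proof}

The conformal factor $\varrho$ in the next lemma is needed only in Section \ref{sect:general}.

\begin{lemma}\label{lem:reflection}
Let $D$ be a smooth domain.
\begin{itemize}
\item[(i)] For each reflection field $\gamma$ there is a reflection function $F$ with domain $D$ such that, with $m=\re F$,
\begin{equation}\label{e:field}
\db F=\tfrac12m\gamma\dd s.
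\end{equation}
Conversely, each reflection function satisfies \eqref{e:field} for some reflection field.
\item[(ii)] Suppose \eqref{e:field} holds. Let $Y$ solve the reflected equation $\mathrm dY=\Sigma(Y)\dd W+\gamma(Y)\dd L$ in $\overline D$, where $\Sigma$ is smooth and $\Sigma\Sigma^\top=\varrho I$ with $\varrho>0$. Then, for continuous $f$ and $g$,
\begin{equation}\label{e:average}
\lim_{T\to\infty}\frac1T\E\int_0^T\big[f(Y)\dd t+g(Y)\dd L\big]=\frac{\int_Dfm/\varrho+\frac12\int_{\partial D}gm\dd s}{\int_Dm/\varrho}.
\end{equation}
\item[(iii)] If \eqref{e:field} holds and $\overline D\subset\OO$, then the $(D,\gamma)$-reflection policy is admissible and $\lambda(D,\gamma)=J(F)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $\gamma=(1+i\tau)\n$ with $\tau$ real, and let $\partial_{\mathbf t}$ be the derivative along the tangent $\mathbf t=i\n$. The regular oblique derivative problem
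\[
\Delta m=bm\ \text{ in }D,\qquad\partial_\n m=\partial_{\mathbf t}(\tau m)\ \text{ on }\partial D
\]
has a principal eigenvalue $b$, with an eigenfunction $m$ that is smooth and strictly positive on $\overline D$ \citep[Section 12]{Ama}. The flux of $\nabla m$ through each boundary curve is zero. Therefore $b=0$, and $m$ has a single-valued harmonic conjugate $\tilde m$. By the Cauchy--Riemann equations, $\partial_{\mathbf t}\tilde m=\partial_\n m$. So $\tilde m-\tau m$ equals a constant $k_j$ on the $j$th boundary curve, and we normalize $\tilde m$ so that this constant is zero on the outer curve. Let $F=m+i\tilde m$ on $\overline D$, $F=ik_j$ on the $j$th hole, and $F=0$ elsewhere. Then $[F]=m(1+i\tau)$, and \eqref{e:jump} gives \eqref{e:field}. For the converse, take $\gamma=[F]\n/m$.

(ii) We have $\operatorname{div}\db F=\frac12\Delta\re F$. Testing this identity gives
\[
\int_Dm\Delta w+\int_{\partial D}m\,\gamma\cdot\nabla w\dd s=0,\qquad w\in C^2(\overline D).
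\]
In H\"older spaces, the operator $w\mapsto(\Delta w,\gamma\cdot\nabla w)$ is Fredholm of index zero \citep[Section 6.7]{GT}. By Hopf's lemma its kernel consists of the constants. The last display is therefore the only constraint on its range. If $f,g$ are smooth and $\lambda$ is the right side of \eqref{e:average}, we can thus solve $\frac12\varrho\Delta w+f=\lambda$ in $D$ with $\gamma\cdot\nabla w+g=0$ on $\partial D$. By It\^o's formula, the expectation in \eqref{e:average} is $\lambda T+O(1)$. In particular $\E L(T)=O(1+T)$, and uniform approximation gives \eqref{e:average} for continuous $f,g$.

(iii) Admissibility follows from the bound on $\E L(T)$. Apply (ii) with $\varrho=1$, $f=h$ and $g=-p\cdot\gamma-\kappa|\gamma|_1$. The term containing $p$ vanishes, because $\int_{\partial D}m\gamma\dd s=2\,\db F(\CC)=0$.
\end{proof}

\section{The Abelian and Ces\`aro Limits}\label{sect:limits}

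The main step is to replace a control spread over an area by reflection at many small holes, at almost no extra cost. Producing a bulk term from small holes is a familiar idea in homogenization \citep{CM}. Our holes are thin ellipses, along which the reflection pushes in nearly one direction. We keep track of their number for use in Section \ref{sect:holes}.

\begin{lemma}\label{lem:perforation}
Let $B$ be a smooth domain without holes, let $B'\subset B$ be compact, and let $0<\beta\le1$. There are $C,\delta_0>0$, depending only on $B,B',\beta$, with the following property. Suppose that $F\in\FF(\CC)$ is supported in $B'$ and is $M$-Lipschitz, with $M\ge1$, and that $0<\delta\le\delta_0$. Then there is a reflection function $G$, whose domain lies in $B$ and has at most $CM^4\delta^{-8}$ holes, such that
\[
\int|\re G-\re F|\le C\delta,\qquad S(G)\le(1+\beta+C\delta)S(F)+C\delta.
\]
\end{lemma}

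\begin{proof}
Constants in this proof may depend on $B,B',\beta$.

\emph{Step 1. A model hole.} Let $1<r_0\le2$. The map $z=(\zeta-1)^2/(4\zeta)$ sends $\{|\zeta|>r_0\}$ conformally onto the complement of a closed ellipse $H\subset B(0,2)$. Define $g(z)=(\zeta+1)/(\zeta-1)$ outside the interior of $H$. This function is bounded, $g^2=1+1/z$, and
\begin{equation}\label{e:model}
\re g\ge\frac{r_0-1}{r_0+1},\qquad g(z)=1+\frac1{2z}+O(|z|^{-2}).
\end{equation}
On $\partial H$ write $\zeta=r_0e^{i\vartheta}$, and let $\n$ point out of $H$. Since $\n\dd s=-i\dd z$,
\[
\omega:=\tfrac12g\,\n\dd s=\frac{(\zeta+1)^2}{8\zeta}\dd\vartheta.
\]
As $r_0\downarrow1$, this density converges uniformly to $(1+\cos\vartheta)/4$, which is nonnegative and has integral $\pi/2$. We fix $r_0$ so close to $1$ that
\begin{equation}\label{e:efficient}
\|\re(a\omega)\|+\|\im(a\omega)\|\le(1+\beta)\frac\pi2|a|_1\quad\text{for all }a\in\CC.
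\end{equation}

\emph{Step 2. Construction.} Put $f=\db F$ and $\e=\delta^4/M^2$. Then $|f|\le M$ and $F(z)=\frac1\pi\int f(w)/(z-w)$. Let $Q_j$, with centers $z_j$, be those closed squares of a grid of mesh $\e$ that meet $B'$. For small $\delta_0$ they lie in $B$, and their number is at most $C\e^{-2}=CM^4\delta^{-8}$. Set
\[
a_j=\int_{Q_j}f,\qquad m_j=\delta+\re F(z_j),\qquad\rho_j=\frac{2a_j}{\pi m_j}\in\CC,
\]
and let $H_j=z_j+\rho_jH$ and $g_j(z)=g((z-z_j)/\rho_j)$. If $a_j=0$, take $H_j=\emptyset$ and $g_j=1$. Since $|\rho_j|\le|a_j|/\delta\le\e\delta^3$, we may assume $H_j\subset B(z_j,\e/4)$. Let $D=B\setminus\bigcup_jH_j$ and define
\[
G=\delta+\sum_jm_j(g_j-1)\ \text{ on }\overline D,\qquad G=i\im F(z_j)\ \text{ inside }H_j,\qquad G=0\ \text{ off }\overline B.
\]

If $z$ is not interior to $Q_j$, then \eqref{e:model} and the identity $m_j\rho_j/2=a_j/\pi$ give
\[
\bigg|m_j(g_j(z)-1)-\frac1\pi\int_{Q_j}\frac{f(w)}{z-w}\bigg|\le\frac{CM\e^3}{|z-z_j|^2}.
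\]
The sum of these bounds is at most $CM\e\log(1/\e)\le CM\sqrt\e=C\delta^2$. For $z\in Q_j$, both $\int_{Q_j}|f(w)|/|z-w|$ and $|F(z)-F(z_j)|$ are at most $CM\e\le C\delta^2$. Consequently,
\begin{equation}\label{e:Gapprox}
G=\begin{cases}m_jg_j+i\im F(z_j)+O(\delta^2)&\text{on }\overline D\cap Q_j,\\ \delta+O(\delta^2)&\text{on }\overline B\setminus\bigcup_jQ_j.\end{cases}
\end{equation}
Since $m_j\ge\delta$, it follows from \eqref{e:model} that $\re G>0$ on $\overline D$ when $\delta_0$ is small. So $G$ is a reflection function.

\emph{Step 3. Estimates.} On $Q_j$, including the hole, \eqref{e:model} and \eqref{e:Gapprox} give
\[
|\re G-\re F|\le C\delta+\frac{C|a_j|}{|z-z_j|}.
\]
The last term has integral at most $CM\e^3\le C\delta\e^2$ over $Q_j$. Together with the second line of \eqref{e:Gapprox}, this proves the first estimate.

On $\partial H_j$ we have $[G]=m_jg_j+O(\delta^2)$. The measure $\frac12m_jg_j\n\dd s$ is the image of $m_j\rho_j\omega=\frac2\pi a_j\omega$ under $z\mapsto z_j+\rho_jz$. The length of $\partial H_j$ is at most $C|a_j|/\delta$. By \eqref{e:efficient}, $\partial H_j$ thus contributes at most $(1+\beta+C\delta)|a_j|_1$ to $S(G)$. The curve $\partial B$ contributes at most $C\delta$. Since $\sum_j|a_j|_1\le S(F)$, the second estimate follows.
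\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
Let $\lambda_*$ be the supremum of $J$ over $\FF(\OO)$. Dilating a fixed nonnegative test function shows that $\lambda_*\ge0$. Let $\lambda^*=\sup\lambda(D,\gamma)$. By Lemma \ref{lem:reflection}, $\lambda^*$ is the supremum of $J$ over the reflection functions with $\overline D\subset\OO$. Given $F\in\FF(\OO)$, apply Lemma \ref{lem:perforation} with $\overline B\subset\OO$, and let first $\delta$ and then $\beta$ tend to zero. This gives $\lambda^*\ge\lambda_*$.

Fix a reflection policy, and let $I(T)$ be its expected reward on $[0,T]$. By Lemma \ref{lem:reflection}, $I(T)/T\to\lambda(D,\gamma)$ and $I(T)=O(1+T)$. By Fubini's theorem its discounted reward is $r\int_0^\infty e^{-rT}I(T)\dd T$, and $r$ times this quantity tends to $\lambda(D,\gamma)$ as $r\downarrow0$. Hence
\[
\min\Big\{\lambda_0,\ \liminf_{r\downarrow0}rV_r(x),\ \liminf_{T\to\infty}V_T(x)/T\Big\}\ge\lambda^*\ge\lambda_*.
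\]
This proves the theorem if $\lambda_*=\infty$. Otherwise $\int(h-\lambda_*)\re F\le\kappa S(F)$ for all $F\in\FF(\OO)$. Lemma \ref{lem:duality} then provides a function $u$ to which Lemma \ref{lem:verification} applies with $\lambda=\lambda_*$. It follows that $\lambda_0$ and both upper limits are at most $\lambda_*$.
\end{proof}

\section{The Curvature Estimate}\label{sect:curvature}

From now on, $\nu$ denotes a finite positive measure with compact support. For a complex measure $v$, let
\[
\Ca_\e v(z)=\int_{|z-w|>\e}\frac{v(\mathrm dw)}{z-w},
\]
and let $\Ca v$ be the untruncated integral, which is defined almost everywhere. Then $\db\Ca v=\pi v$. Moreover,
\begin{equation}\label{e:mean}
\frac1{\pi\rho^2}\int_{B(z,\rho)}\Ca v=\int k_\rho(z-w)\,v(\mathrm dw),\qquad k_\rho(\zeta)=\frac{\bar\zeta}{\max(|\zeta|,\rho)^2}.
\end{equation}
Define
\[
\GG(\nu)=\sup_{z,r}\frac{\nu(B(z,r))}r,\qquad\NN(\nu)=\GG(\nu)+\sup_{\e>0}\big\|f\mapsto\Ca_\e(f\nu)\big\|_{L^2(\nu)\to L^2(\nu)}.
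\]
Both quantities are homogeneous of degree one and increasing in $\nu$. We use the following published results.

\begin{prop}\label{prop:known}
\begin{itemize}
\item[(i)] $\NN(\nu)\asymp\GG(\nu)+\sup_Q\big(\KK(\nu|_Q)/\nu(Q)\big)^{1/2}$, where $Q$ ranges over all squares.
\item[(ii)] $\nu\{|\Ca_\e v|>s\}\le C\NN(\nu)\|v\|/s$ for all complex measures $v$ and all $\e,s>0$.
\item[(iii)] $\NN(\nu)\le C\big(\GG(\nu)+\sup_{\e,z}|\Ca_\e\nu(z)|\big)$.
\end{itemize}
\end{prop}

Part (i) combines the identity of \citet{MV} with the $T(1)$ theorem for the Cauchy transform of \citet{NTV97} and \citet{To99}. Part (ii) is due to \citet{NTV98} and \citet{To99}. Both are presented in Chapters 2 and 3 of \citet{To14}. Part (iii) is a special case of \citet[Theorem 1.3]{To01}, whose weak boundedness hypothesis is automatic for an antisymmetric kernel. The linear dependence of the bounds follows by normalizing $\nu$.

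The intersection of a square with a rectangle is a rectangle. Hence (i) gives
\begin{equation}\label{e:rect}
c\,\Theta(R)\le\NN(h\1_R)\le C\sup_{R'\subset R}\Theta(R')
\end{equation}
for all rectangles $R\subset\overline\OO$, the supremum being over rectangles. Theorem \ref{thm:main} will be deduced from the next result.

\begin{theorem}\label{thm:domination}
For every finite positive measure $\nu$ with compact support,
\begin{equation}\label{e:strong}
\int|F|\dd\nu\le C\NN(\nu)\|\db F\|\quad\text{for all }F\in\FF(\CC),
\end{equation}
and
\begin{equation}\label{e:domination}
\NN(\nu)\asymp\inf\big\{\operatorname{Lip}(u):\ \tfrac12\Delta u+\nu\le0\text{ on }\CC\big\}.
\end{equation}
\end{theorem}

We first prove two lemmas. The first is the only place in the proof of \eqref{e:strong} where the sign of $\re F$ is used.

\begin{lemma}\label{lem:truncation}
For $t>0$ let $\Phi_t(w)=tw^2/(t+w)^2$. Let $F$ belong to $\FF(\CC)$ or be a reflection function. Suppose that
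\[
\nu\{|\Phi_t(F)|\ge s\}\le A\|\db(\Phi_t(F))\|/s\quad\text{for all }s,t>0.
\]
Then $\int|F|\dd\nu\le8A\|\db F\|$.
\end{lemma}

\begin{proof}
The function $\Phi_t$ is holomorphic near the closed right half-plane, vanishes at $0$, and has derivative $2t^2w/(t+w)^3$. If $\re w\ge0$, then $|t+w|^2\ge t^2+|w|^2$. Therefore
\[
\int_0^\infty|\Phi_t'(w)|\frac{\mathrm dt}t\le\int_0^\infty\frac{2t|w|\dd t}{(t^2+|w|^2)^{3/2}}\le2.
\]
Integration along a segment gives $\int_0^\infty|\Phi_t(w)-\Phi_t(w')|\dd t/t\le2|w-w'|$ on the closed right half-plane. We use the chain rule $\db(\Phi_t(F))=\Phi_t'(F)\db F$ for smooth $F$, and \eqref{e:jump} for a reflection function. In both cases we obtain
\[
\int_0^\infty\|\db(\Phi_t(F))\|\frac{\mathrm dt}t\le2\|\db F\|.
\]
Since $|w|>t$ implies $|\Phi_t(w)|\ge t/4$, we conclude that
\[
\int|F|\dd\nu=\int_0^\infty\nu\{|F|>t\}\dd t\le4A\int_0^\infty\|\db(\Phi_t(F))\|\frac{\mathrm dt}t\le8A\|\db F\|.\qedhere
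\]
\end{proof}

\begin{lemma}\label{lem:local}
Let $u$ be $K$-Lipschitz on $B(z,2r)$, and suppose that $\frac12\Delta u+\nu\le\lambda$ there, with $\lambda\ge0$. Then $\NN(\nu|_{B(z,r)})\le C(K+\lambda r)$.
\end{lemma}

\begin{proof}
Choose $\chi\in C_c^\infty(B(z,2r))$ with $0\le\chi\le1$, $\chi=1$ on $B(z,r)$, and $r|\nabla\chi|+r^2|\Delta\chi|\le C$. Put $U=\chi\,(u-u(z))$. By the product rule, for a suitable $C$,
\[
\nu':=-\tfrac12\Delta U+(\lambda+CK/r)\1_{B(z,2r)}\ge\chi\nu.
\]
So $\nu'$ is a positive measure with compact support. We have $|\Ca(\Delta U)|=2\pi|\nabla U|\le CK$ and $|\Ca\1_{B(z,2r)}|\le Cr$. Hence $|\Ca\nu'|\le K':=C(K+\lambda r)$ almost everywhere. Testing $\pi\nu'=\db\Ca\nu'$ against cut-off functions of discs gives $\GG(\nu')\le CK'$. By \eqref{e:mean}, $\Ca_\e\nu'(y)$ differs from the mean of $\Ca\nu'$ over $B(y,\e)$ by at most $\GG(\nu')$. Thus $|\Ca_\e\nu'|\le CK'$ everywhere. Proposition \ref{prop:known}(iii) gives $\NN(\nu')\le CK'$, and the lemma follows by monotonicity.
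\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:domination}]
If $G\in C_c^\infty(\CC)$, then $\Ca_\e(\db G)\to\pi G$ uniformly. Proposition \ref{prop:known}(ii) therefore gives $\nu\{|G|\ge s\}\le C\NN(\nu)\|\db G\|/s$. Applying this to $G=\Phi_t(F)$ and using Lemma \ref{lem:truncation}, we obtain \eqref{e:strong}. By \eqref{e:strong} and Lemma \ref{lem:duality}, the infimum in \eqref{e:domination} is at most $C\NN(\nu)$. The reverse inequality is Lemma \ref{lem:local} with $\lambda=0$ and $r$ large.
\end{proof}

\begin{lemma}\label{lem:gluing}
Let $f\ge0$ be a locally bounded Borel function on $\CC$. Suppose that $\NN(f\1_Q)\le K$ for all squares $Q$ of the grid $\ell\mathbb Z^2$. Then there is a $CK$-Lipschitz function $u$ on $\CC$ with $\frac12\Delta u+f\le CK/\ell$ that vanishes outside the $3\ell$-neighborhood of the support of $f$.
\end{lemma}

\begin{proof}
For each grid square $Q$ that meets the support of $f$, Theorem \ref{thm:domination} gives a $CK$-Lipschitz function $u_Q$ with $\frac12\Delta u_Q+f\1_Q\le0$. We may assume that $u_Q$ vanishes at the center of $Q$. Take a smooth $\chi_Q$ with values in $[0,1]$, equal to $1$ on $Q$ and supported in the concentric square $2Q$, such that $\ell|\nabla\chi_Q|+\ell^2|\Delta\chi_Q|\le C$. Then
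\[
|\nabla(\chi_Qu_Q)|\le CK\1_{2Q},\qquad\tfrac12\Delta(\chi_Qu_Q)+f\1_Q\le\frac{CK}\ell\1_{2Q}.
\]
The squares $2Q$ have bounded overlap, so $u=\sum_Q\chi_Qu_Q$ has the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1. The upper bound.} Let $\kappa'>0$ with $\Lambda(\kappa')<\infty$. Take $\lambda>\Lambda(\kappa')$ and put $\ell=\kappa'/\lambda$. Every rectangle $R\subset\overline\OO$ with $\ell(R)\le\ell$ satisfies $\Theta(R)\le\kappa'+\lambda\ell=2\kappa'$. By \eqref{e:rect} and Lemma \ref{lem:gluing}, there is a $C\kappa'$-Lipschitz function $u$ with $\frac12\Delta u+h\le C\lambda$. For $\kappa'=\kappa/C$, Lemma \ref{lem:verification} gives $\lambda_0\le C\lambda$. Letting $\lambda\downarrow\Lambda(\kappa/C)$ proves the upper bound.

\emph{Step 2. The lower bound.} We may assume $\lambda_0<\infty$. By Theorem \ref{thm:limits} and Lemma \ref{lem:duality}, there is a function $u$ as in Lemma \ref{lem:verification} with $\lambda=\lambda_0$. With the notation of the proof of that lemma, set
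\[
w_\e(x)=u_\e(|x_1|,|x_2|)-\kappa|x_1|-\kappa|x_2|,\qquad x\in\R^2.
\]
Since $\partial_iu_\e-\kappa\le0$, the part of $\Delta w_\e$ carried by the axes is nonpositive. Thus $\frac12\Delta w_\e+h_\e\1_\OO\le\lambda_0$ on $\R^2$. Letting $\e\downarrow0$, we obtain a $3\kappa$-Lipschitz function $w$ with $\frac12\Delta w+h\le\lambda_0$ on $\R^2$. Each rectangle $R$ lies in a disc of radius $\ell(R)$. Lemma \ref{lem:local} and \eqref{e:rect} therefore give $\Theta(R)\le C(\kappa+\lambda_0\ell(R))$. This says that $\Lambda(C\kappa)\le C\lambda_0$.
\end{proof}

\section{Domains with Finitely Many Holes}\label{sect:holes}

For piecewise holomorphic functions, the curvature in the weak type inequality can be replaced by a bound that depends on the number of holes.

\begin{prop}\label{prop:weak}
Let $G$ be piecewise holomorphic with a domain $D$ that has at most $N$ holes. If $\nu$ is carried by $D$, then
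\[
\nu\{|G|\ge s\}\le C\sqrt{\log(N+2)}\;\GG(\nu)\,\|\db G\|/s,\qquad s>0.
\]
\end{prop}

\begin{proof}
Let $v=\db G$, so that $G=\pi^{-1}\Ca v$ almost everywhere. After multiplying $G$ and $\nu$ by constants and dilating the plane, we may assume that $s=\|v\|=\GG(\nu)=1$. Put $r=1/(N+2)$ and $Mv(z)=\sup_\rho|v|(B(z,\rho))/\rho$. Vitali's covering lemma and a decomposition into annuli give, respectively,
\begin{equation}\label{e:maximal}
\nu\{Mv>a\}\le\frac5a,\qquad\int\frac{\rho\,|v|(\mathrm dw)}{(\rho+|w-z|)^2}\le CMv(z)\qquad(a,\rho>0).
\end{equation}
For each hole of diameter less than $r$, take a disc of radius $2r$ centered in that hole. The union $E_0$ of these discs satisfies $\nu(E_0)\le2rN\le2$.

\emph{Step 1.} Let $G_\rho(z)$ be the mean of $G$ over $B(z,\rho)$. We claim that
\begin{equation}\label{e:claim}
|G(z)-G_r(z)|\le CMv(z),\qquad z\in D\setminus E_0.
\end{equation}
Let $d=\operatorname{dist}(z,\partial D)$. By the mean value property, $G(z)=G_\rho(z)$ for $\rho\le d$, so we may assume $d<r$. Let $H$ be a component of $\CC\setminus\overline D$ at distance $d$ from $z$, and let $b$ be the value of $G$ on $H$. Since $z\notin E_0$, the diameter of $H$ is at least $r$.

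Fix $\rho\in[d,r]$. The connected open set $H$ meets $B(z,2\rho)$, so it contains a simple polygonal arc $\Gamma\subset B(z,3\rho)$ of diameter at least $\rho/3$. Let $\Psi$ map the complement of $\Gamma$ in the Riemann sphere conformally onto a disc centered at $0$, normalized by $w\Psi(w)\to1$ as $w\to\infty$. By Koebe's theorem, $|\Psi|\le4/\operatorname{diam}\Gamma\le12/\rho$. Cauchy's estimates then give
\[
\Big|\Psi(w)-\frac1{w-z}\Big|\le\frac{C\rho}{|w-z|^2}\quad\text{for }|w-z|\ge6\rho.
\]
The function $\Psi\,(G-b)$ vanishes near $\Gamma$ and equals $-b\Psi$ near infinity, and its $\db$-derivative is $\Psi v$. Stokes' formula gives $\int\Psi\dd v=-\pi b$. Hence, by \eqref{e:mean},
\[
G_\rho(z)-b=\frac1\pi\int\big(k_\rho(z-w)+\Psi(w)\big)\,v(\mathrm dw).
\]
The integrand is bounded by $C\rho/(\rho+|w-z|)^2$. So \eqref{e:maximal} yields $|G_\rho(z)-b|\le CMv(z)$. Taking $\rho=d$ and $\rho=r$ proves \eqref{e:claim}.

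\emph{Step 2.} If $|y-z|\le r$, then $k_r(z-w)$ differs from $\1_{\{|y-w|>r\}}/(y-w)$ by at most $Cr/(r+|w-z|)^2$. With \eqref{e:maximal} and \eqref{e:claim}, this gives an absolute constant $C_0$ such that
\[
|G(z)-\pi^{-1}\Ca_rv(y)|\le C_0Mv(z),\qquad z\in D\setminus E_0,\quad|y-z|\le r.
\]
Let $E=\{z\in D\setminus E_0:|G(z)|\ge1,\ Mv(z)\le1/(2C_0)\}$ and $A=\nu(E)$. Then $\nu\{|G|\ge1\}\le A+2+10C_0$, so it remains to bound $A$. Let $\nu'$ be the convolution of $\nu|_E$ with the uniform distribution on $B(0,r)$. We have $|\Ca_rv|\ge\pi/2$ almost everywhere with respect to $\nu'$. Proposition \ref{prop:known}(ii) therefore gives
\begin{equation}\label{e:A}
A=\nu'(\CC)\le C\NN(\nu').
\end{equation}

\emph{Step 3.} We use the standard bound of curvature by densities \citep[see][]{Mat}. By symmetry, we may restrict the curvature integral to $|x-z|\le|x-y|$ at the cost of a factor $2$. Also $\operatorname{rad}(x,y,z)\ge|x-y|/2$. Thus every positive measure $\alpha$ without atoms satisfies
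\[
\KK(\alpha)\le8\iint\frac{\alpha(\overline B(x,|x-y|))}{|x-y|^2}\,\alpha(\mathrm dy)\,\alpha(\mathrm dx)\le16\int\!\!\int_0^\infty\frac{\alpha(B(x,\rho))^2}{\rho^3}\dd\rho\,\alpha(\mathrm dx).
\]
Now $\nu'(B(x,\rho))\le\min\{\rho^2/r,\rho,A\}$. For $\alpha=\nu'|_Q$, the inner integral is therefore at most $1+\log^+(A/r)$. Proposition \ref{prop:known}(i) and \eqref{e:A} give
\[
A^2\le C\big(1+\log^+A+\log(N+2)\big).
\]
Hence $A\le C\sqrt{\log(N+2)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holes}(i)]
By Lemma \ref{lem:reflection},
\begin{equation}\label{e:kappaN}
\kappa_N(h)=\sup_F\frac{\int h\re F}{S(F)},
\end{equation}
where $F$ ranges over the reflection functions with $\overline D\subset\OO$ and at most $N$ holes. For such $F$, each $\Phi_t(F)$ is piecewise holomorphic with the same domain. We apply Proposition \ref{prop:weak} and Lemma \ref{lem:truncation} to $\nu=h\1_D$, for which $\GG(\nu)\le2\theta_*(h)$. This gives the upper bound. For the lower bound, exhaust the interior of a rectangle $R$ by smooth convex domains $D$, and note that $S(\1_D)\le2\ell(R)$.
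\end{proof}

\subsection{Case Study: The Four-Corner Cantor Set}\label{sect:cantor}

We use the set that \citet{Gar} showed to have positive length and zero analytic capacity. Start with the square $[5,6]^2$, whose center we call $z_0$. At each step, replace every square by its four corner squares of one quarter the side length. Let $E_n$ be the union of the $4^n$ squares of generation $n$, and let $\nu_n=4^n\1_{E_n}$. A square of generation $k\le n$ has side length $4^{-k}$ and mass $4^{-k}$. So $\nu_n$ is a probability measure and $\GG(\nu_n)\le C$.

Consider a square of generation $k<n$ and three points, one in each of its lower left, lower right and upper left children. Their circumradius is at most $C4^{-k}$. Such triples therefore contribute at least $c4^{-k}$ to the curvature, and different squares give disjoint sets of triples. This gives the well-known bound
\begin{equation}\label{e:cantor}
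\KK(\nu_n|_Q)\ge c\,(n-k)4^{-k}\quad\text{for each square $Q$ of generation }k\le n.
\end{equation}

Let $\psi$ be a smooth radial probability density supported in $B(0,1/4)$. Put $\psi_n(z)=4^{2n}\psi(4^nz)$ and $h_n=\nu_n*\psi_n$. Each point of a square of side length $4^{-n}$ is the vertex of a quarter disc of radius $4^{-n}/2$ contained in that square. Consequently,
\begin{equation}\label{e:hn}
h_n\le4^n,\qquad\theta_*(h_n)\le C,\qquad h_n\ge\tfrac14\nu_n,\qquad h_n*\psi_n\ge\tfrac14\nu_n.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:holes}(ii)]
By \eqref{e:cantor}, $\NN(\nu_n)\ge c\sqrt n$. If $\int\re F\dd\nu_n\le KS(F)$ for all $F\in\FF(B(z_0,2))$, then Lemmas \ref{lem:duality} and \ref{lem:local} give $\NN(\nu_n)\le CK$. Hence there is $F_0\in\FF(B(z_0,2))$ with
\[
S(F_0)=1,\qquad\int\re F_0\dd\nu_n\ge c\sqrt n.
\]
Since $F_0=\pi^{-1}\Ca(\db F_0)$, we have $\int|F_0|\le C$. Thus $F=F_0*\psi_n$ is $C4^{3n}$-Lipschitz. It is supported in $\overline B(z_0,3)$ and satisfies $S(F)\le1$. By \eqref{e:hn},
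\[
\int h_n\re F=\int(h_n*\psi_n)\re F_0\ge c\sqrt n.
\]
Apply Lemma \ref{lem:perforation} with $B=B(z_0,4)$, $B'=\overline B(z_0,3)$, $\beta=1$ and $\delta=\delta_04^{-n}$. We obtain a reflection function $G$ with at most $C4^{20n}$ holes such that $S(G)\le C$ and $\int h_n\re G\ge c\sqrt n-C$. By \eqref{e:kappaN},
\begin{equation}\label{e:gain}
\kappa_N(h_n)\ge c\sqrt n\quad\text{whenever }n\ge C\text{ and }N\ge C4^{20n}.
\end{equation}
For large $N$, choose the largest such $n$ and use $\theta_*(h_n)\le C$. The remaining values of $N$ are covered by the lower bound in part (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:failure}]
Normal reflection in $D$ corresponds to $F=\1_D$. If $R$ is the smallest rectangle containing $D$, then $S(\1_D)=\frac12\int_{\partial D}|\n|_1\dd s\ge\ell(R)$. So $\int_Dh\le\theta_*(h)S(\1_D)$.

By \eqref{e:hn} and Theorem \ref{thm:holes}(i), there is $a>0$, independent of $n$, such that $h=ah_n$ satisfies $\theta_*(h)<\kappa$ and $\kappa_N(h)<\kappa$. All the policies named in the corollary then have negative reward. For large $n$, \eqref{e:gain} shows that some policy with more holes has positive reward, so $\lambda_0>0$.

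Finally, replace $h(z)$ by $bh(bz)$ and $F(z)$ by $F(bz)$. This multiplies every $J(F)$ by $b$. By Theorem \ref{thm:limits}, a large $b$ gives $\lambda_0\ge A$.
\end{proof}

\section{General Diffusion Models}\label{sect:general}

We now replace \eqref{e:state} by
\begin{equation}\label{e:general}
\mathrm dX=\mu(X)\dd t+\sigma(X)\dd W+\mathrm d\xi-\mathrm d\eta,\qquad X\in\overline\OO.
\end{equation}
Admissibility and $\lambda_0$ are defined as before, with $X$ a weak solution of \eqref{e:general}. The function $\Lambda$ is unchanged, and $\mathcal L$ denotes the generator of the uncontrolled process.

\begin{assumption}\label{ass:general}
The coefficients $\mu$ and $\sigma$ are continuous on $\overline\OO$ and smooth in $\OO$. The matrix $\sigma(x)$ is invertible for $x\in\OO$, and $\sup_\OO p\cdot\mu<\infty$.
\end{assumption}

\begin{theorem}\label{thm:general}
Let Assumptions \ref{ass:main} and \ref{ass:general} hold, and let $Z\subset\OO$ be compact. There is a constant $C_1$, depending only on $\mu,\sigma,c_1,c_2$ and $Z$, such that for every continuous $h\ge0$ supported in $Z$,
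\[
C_1^{-1}\Lambda(C_1)-C_1\le\lambda_0\le C_1\Lambda(1/C_1)+C_1.
\]
\end{theorem}

\begin{proof}
In this proof, constants may depend on $\mu,\sigma,c_1,c_2,Z$, but not on $h$.

\emph{Step 1. Isothermal coordinates.} Choose a bounded open set $\Omega\supset Z$ with $\overline\Omega\subset\OO$. Extend $\sigma\sigma^\top$ from $\overline\Omega$ to a smooth, uniformly elliptic matrix field $a$ that equals $I$ near infinity. The associated Beltrami equation has a smooth, compactly supported coefficient. Its principal solution $\phi$ is a smooth bi-Lipschitz diffeomorphism of the plane with
\[
D\phi\,a\,D\phi^\top=(\varrho\circ\phi)\,I,\qquad0<\varrho_0\le\varrho\le C;
\]
see \citet[Chapter 5]{AIM}. Put $\tilde h=h\circ\phi^{-1}$. Fix $\ell_0>0$ such that the $4\ell_0$-neighborhood of $\phi(Z)$ lies in $\phi(\Omega)$.

By \citet[Theorem 1.3]{To05}, the image $\phi_\#\nu$ of a measure with $\GG(\nu)\le1$ satisfies $\KK(\phi_\#\nu)\le C(\nu(\CC)+\KK(\nu))$. The same holds for $\phi^{-1}$. Applying this to restrictions of $\nu$ and using Proposition \ref{prop:known}(i), we get $\NN(\phi_\#\nu)\asymp\NN(\nu)$. The Jacobian of $\phi$ is bounded above and below, so
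\begin{equation}\label{e:bilip}
\NN(\tilde h\1_{\phi(E)})\asymp\NN(h\1_E)\quad\text{for all Borel sets }E.
\end{equation}

\emph{Step 2. The upper bound.} Let $0<\kappa'\le1$ with $\Lambda(\kappa')<\infty$. Take $\lambda>\Lambda(\kappa')+\kappa'/\ell_0$ and put $\ell=\kappa'/\lambda<\ell_0$. Rectangles with $\ell(R)\le C\ell$ satisfy $\Theta(R)\le C\kappa'$. By \eqref{e:rect} and \eqref{e:bilip}, $\NN(\tilde h\1_Q)\le C\kappa'$ for all squares $Q$ of side length $\ell$. We apply Lemma \ref{lem:gluing} and mollify, using the uniform continuity of $\tilde h$. This gives $w\in C_c^\infty(\phi(\Omega))$ with $|\nabla w|\le C\kappa'$ and $\frac12\Delta w+\tilde h\le C\lambda$.

Let $U(x)=p\cdot x+w(\phi(x))/\varrho_0$. This function is bounded below on $\overline\OO$. Since
\[
\mathcal L(w\circ\phi)=\big(\tfrac12\varrho\Delta w\big)\circ\phi+\mathcal L\phi\cdot(\nabla w\circ\phi)\quad\text{on }\Omega,
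\]
we have $\mathcal LU+h\le C(1+\lambda)$ on $\overline\OO$. Fix $\kappa'$, independently of $h$, so small that $c_1\le\nabla U\le c_2$. Apply It\^o's formula as in Lemma \ref{lem:verification} with $r=0$, stop along a localizing sequence for the stochastic integral, and use monotone convergence. We obtain $\lambda_0\le C(1+\lambda)$, and hence $\lambda_0\le C(1+\Lambda(\kappa'))$.

\emph{Step 3. The lower bound.} Let $F$ be a reflection function with $\overline D\subset\phi(\Omega)$. Let $m,\gamma,Y$ be as in Lemma \ref{lem:reflection}, with $\Sigma=(D\phi\,\sigma)\circ\phi^{-1}$. By It\^o's formula, $X=\phi^{-1}(Y)$ satisfies
\[
\mathrm dX=b(X)\dd t+\sigma(X)\dd W+D\phi(X)^{-1}\gamma(Y)\dd L,\qquad|b|\le C.
\]
Thus $X$ solves \eqref{e:general} for a control whose variation, after an initial jump, is at most $C\dd t+C|\gamma(Y)|\dd L$. This control is admissible, and \eqref{e:average} gives
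\[
\lambda_0\ge\frac{\int\tilde hm/\varrho-CS(F)}{\int m/\varrho}-C.
\]
One fixed choice of $F$ shows that $\lambda_0\ge-C$. We may assume that $\bar\lambda=1+\max(\lambda_0,0)$ is finite. Then
\[
\int\tilde h\re F\le C\bar\lambda\int\re F+CS(F).
\]
By Lemma \ref{lem:perforation}, this inequality extends to all $F\in\FF(B(z,2r))$ with $z\in\phi(Z)$ and $r\le\ell_0$. Lemmas \ref{lem:duality} and \ref{lem:local} now give
\[
\NN(\tilde h\1_{B(z,r)})\le C(1+\bar\lambda r)
\]
for such $z$ and $r$. The same bound holds for $r>\ell_0$. Indeed, a fixed number of these discs of radius $\ell_0$ cover $\phi(Z)$, and \eqref{e:domination} implies $\NN(\sum_j\nu_j)\le C\sum_j\NN(\nu_j)$.

If a rectangle $R$ meets $Z$, then $\phi(R)\subset B(z,C\ell(R))$ for some $z\in\phi(Z)$. Otherwise $\Theta(R)=0$. By \eqref{e:rect} and \eqref{e:bilip}, we therefore have $\Theta(R)\le C(1+\bar\lambda\ell(R))$ for all $R$. Hence $\Lambda(C)\le C\bar\lambda\le C(\lambda_0+C)$, which completes the proof.
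\end{proof}

\begin{example}
Consider two competing species with Lotka--Volterra dynamics,
\[
\mu_i(x)=x_i(b_i-a_{i1}x_1-a_{i2}x_2),\qquad\sigma(x)=\operatorname{diag}(x_1,x_2)\,\sigma_0,
\]
where $a_{ii}>0$, $a_{ij}\ge0$, and $\sigma_0$ is an invertible matrix. Assumption \ref{ass:general} holds because $p\cdot\mu\le\sum_ip_ib_i^2/(4a_{ii})$.

Fix $a>0$ and take $h=ah_n$, with $h_n$ as in Section \ref{sect:cantor} and $Z=[4,7]^2$. By \eqref{e:cantor} and \eqref{e:hn}, a square $Q$ of generation $k$ satisfies $\Theta(Q)\ge ca\sqrt{n-k}$. Choosing $n-k$ to be a large fixed integer, we see from Theorem \ref{thm:general} that $\liminf_{n\to\infty}4^{-n}\lambda_0>0$. On the other hand, $\theta_*(ah_n)\le Ca$. For small $a$, the upper bound of Theorem \ref{thm:general} with $\theta$ in place of $\Theta$ would thus equal $C_1$ for every $n$. So the curvature term is needed in this model as well.
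\end{example}

\end{document}
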